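# Rational Inconsistency Measures versus Approximate Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Which integrity constraints admit an inconsistency measure that is both rational and tractable? Livshits et al. (SIGMOD 2021) proposed four rationality properties and met them in polynomial time for denial constraints under tuple deletions. We study the question for arbitrary first-order constraints that can be repaired by unit-cost updates, by insertions and deletions, or by all three. Values are arbitrary strings, and constants may depend on the constraint set.

We first show that the four properties can be met in polynomial time exactly when the minimum repair cost has a polynomial-time constant-factor estimate that drops by a bounded amount per operation. Our main result is that this demands strictly more than approximability, assuming that some disjoint pair of NP sets cannot be separated by polynomial-size circuits. Under this assumption, there is a fixed first-order constraint whose optimal repairs can be approximated within a constant factor, although no polynomial-time measure satisfies even positivity and bounded continuity.

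The proof rests on a general separation, under the same assumption. We construct a nearest-member problem in Hamming distance that has a polynomial-time approximation scheme, but whose optimum has no polynomial-time Lipschitz estimate within any constant factor.

## 1 Introduction

A cleaning system that reports its progress needs a number that says how inconsistent the database still is. Livshits et al. [17] asked that this number satisfy *positivity*, *monotonicity*, *bounded continuity* and *progression*. We call such a measure *rational*. The minimum repair cost $\mathcal I_{\mathcal R}$ is rational, but it is often NP-hard to compute. For denial constraints (DCs) under tuple deletions, they showed that its linear relaxation is both rational and tractable. They left other constraints and other repairing operations open.

There is an obvious candidate for a general answer. A rational measure is, up to scaling, a constant-factor approximation of $\mathcal I_{\mathcal R}$. One may therefore expect a rational and tractable measure to exist whenever optimal repairs can be approximated. The cost reported by an approximation algorithm need not itself be such a measure.

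**Example 1.** Consider the functional dependency (FD) Country → Continent and $3n$ tuples with the same country. Of these, $2n$ have the continent NAm, and $n$, including the first, have Am. An optimal repair makes $n$ updates. An algorithm that trusts the first tuple whenever this costs at most twice the optimum reports $2n$. After the first tuple is corrected, it reports $n-1$. One update has removed half of the reported inconsistency. ∎

Here a better algorithm removes the jump. In general, the exact optimum never jumps, so jumps appear to be a defect of the particular algorithm. We show that, under a standard complexity assumption, they can be unavoidable for *every* polynomial-time algorithm.

**Contributions.** We consider three unit-cost repair systems: updates, insertions and deletions, and all three operations. As in the analysis of DCs in [17], we use data complexity and let the continuity constant depend on the constraint set.

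**(1) A characterization.** For every class of first-order constraints that the operations can repair, a rational and tractable measure exists if and only if $\mathcal I_{\mathcal R}$ has a tractable *stable estimator*. This is a constant-factor estimate that no operation lowers by more than a constant (Theorem 1). Thus, progression and monotonicity add no computational requirement to the other two properties. As an application, we obtain measures for foreign keys and for join dependencies under insertions and deletions.

**(2) Approximability does not suffice.** Assume that some disjoint NP pair is not separable by polynomial-size circuits. Then there is one first-order sentence that, in each of the three systems, has constant-factor approximate repairs but no tractable measure with positivity and bounded continuity (Theorem 2).

**(3) A separation between approximation and Lipschitz approximation.** Under the same assumption, there is a polynomial-time set whose nearest member can be approximated within $1+\alpha$ for every $\alpha>0$, while the distance to it has no efficient Lipschitz estimate within any constant factor (Theorem 3).

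**Other related work.** Bertossi [2] studied the approximation of a repair-based measure and the change of its exact value under updates. Parisi and Grant [18] checked specific database measures against postulates. Optimal update repairs for FDs are studied in [13, 14, 16]. These works do not ask which constraints admit a rational and tractable measure.

The closest lower bounds come from outside databases. Fleming and Yoshida [8] bound the sensitivity of approximate *solutions*. Their bounds are information-theoretic, and such arguments cannot apply to the optimal *value*, which is Lipschitz. Lower bounds for local Lipschitz filters (see [15] and its references) concern queries to an arbitrary black-box function. On the positive side, Blocki et al. [3] make tunable approximations of low-sensitivity functions differentially private. To our knowledge, Theorem 3 is the first separation between approximating a Hamming distance and approximating it by a Lipschitz function.

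Section 2 fixes terminology, and Section 3 relates the four properties to stable estimators. Section 4 presents the theorems, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

**Relational model.** We use the model of [17]. Values are finite binary strings, and relation symbols have positive arity. A database $D$ maps a finite set of identifiers, which are positive integers, to facts. Two identifiers may hold the same fact, and $|D|$ is the number of identifiers.

An integrity constraint is a first-order sentence, evaluated over the set of facts under the active-domain semantics. It may use constants and the usual polynomial-time comparisons. A *constraint system* $\mathbf C$ is a class of constraints, and $\Sigma$ always denotes a finite subset of $\mathbf C$. For finite multisets $A$ and $B$, we write $\|A-B\|$ for the size of their symmetric difference, counted with multiplicity.

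**Repair systems.** An operation deletes a tuple, inserts a fact under the least unused identifier, or updates one cell to an arbitrary value. Each change costs one. The *editing systems* are:

- $\mathcal R_{\mathsf U}$, with updates only;
- $\mathcal R_{\mathsf{ID}}$, with insertions and deletions;
- $\mathcal R_{\mathsf{all}}$, with all three operations.

The least number of operations of $\mathcal R$ that make $D$ satisfy $\Sigma$ is denoted by $\mathcal I_{\mathcal R}(\Sigma,D)$. The system $\mathbf C$ is *realizable* by $\mathcal R$ if this number is always finite. A set $\Sigma$ is *approximable* if, for some constant $c$, a polynomial-time algorithm finds a repairing sequence of at most $c\cdot\mathcal I_{\mathcal R}(\Sigma,D)$ operations for every $D$.

**Complexity.** A rational-valued function is *tractable* if, for each fixed $\Sigma$, it is computable in time polynomial in the bit length of $D$. Our lower bounds use the following worst-case assumption.

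> **Assumption A.** There are disjoint sets $Y,N\in\mathrm{NP}$ such that no polynomial-size circuit family accepts all of $Y$ and rejects all of $N$.

This is the nonuniform version of the existence of P-inseparable NP pairs [10]. It holds if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, and in particular if factoring has no polynomial-size circuits.

## 3 Properties of Measures

Throughout this section, $\mathbf C$ is realizable by $\mathcal R$. An *inconsistency measure* is a nonnegative function $\mathcal I(\Sigma,D)$ that is zero when $D\models\Sigma$ and is invariant under logical equivalence of $\Sigma$. Write $\Delta(o,D)=\mathcal I(\Sigma,D)-\mathcal I(\Sigma,o(D))$. The properties of [17] are the following.

- *Positivity:* if $D\not\models\Sigma$, then $\mathcal I(\Sigma,D)>0$.
- *Monotonicity:* if $\Sigma'\models\Sigma$, then $\mathcal I(\Sigma,D)\le\mathcal I(\Sigma',D)$.
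- *Bounded continuity:* for every $\Sigma$ there is $\delta\ge1$ such that, for every $D_1$ and $o_1$ and every inconsistent $D_2$, some $o_2$ has $\Delta(o_2,D_2)\ge\Delta(o_1,D_1)/\delta$.
- *Progression:* if $D\not\models\Sigma$, then some $o$ has $\Delta(o,D)>0$.

We state continuity in the form proved in [17, Theorem 2], where $D_2$ is inconsistent and $\delta$ depends on $\Sigma$.

**Stable estimators.** A *stable estimator* for $\Sigma$ is a nonnegative function $g$ on databases such that, for some integer $L\ge1$:

1. $g(D)=0$ whenever $D\models\Sigma$;
2. $g(D)\ge\mathcal I_{\mathcal R}(\Sigma,D)$ for all $D$;
3. $g(D)-g(o(D))\le L$ for all $D$ and $o$.

Following an optimal repair shows that $g(D)\le L\cdot\mathcal I_{\mathcal R}(\Sigma,D)$. We call $g$ *descending* if every inconsistent database has an operation that lowers $g$ by at least one. A nonnegative descending function satisfies Condition 2 automatically, since repeated descent must reach a consistent database.

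**Proposition 1.** *If $\mathcal I$ satisfies positivity and bounded continuity, then for every $\Sigma$, some integer multiple of $\mathcal I(\Sigma,\cdot)$ is a descending stable estimator.*

*Proof.* We may assume that an inconsistent database $D_2$ exists. Let $M$ be the supremum of $\Delta(o,D)$ over all $o$ and $D$. Continuity gives $M\le\delta\cdot\mathcal I(\Sigma,D_2)<\infty$. By positivity, some step of a repair of $D_2$ lowers the measure, so $M>0$.

Apply continuity to a pair with $\Delta(o_1,D_1)\ge M/2$. Every inconsistent database then has an operation that lowers the measure by at least $M/(2\delta)$. Any integer multiplier of at least $2\delta/M$ proves the claim. ∎

Conversely, descending estimators that are designed separately for different constraint sets can always be combined into one monotone measure.

**Proposition 2.** *If every $\Sigma$ has a tractable descending stable estimator, then $\mathbf C$ has a rational and tractable measure.*

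*Proof.* Enumerate the finite subsets of $\mathbf C$ as $\Sigma_1,\Sigma_2,\dots$, with estimators $f_i$ and constants $L_i$. Let $K_1=1$ and $K_{i+1}=K_iL_i$, and define
$$\mathcal I(\Sigma,D)=\inf\{K_jf_j(D)\mid \Sigma_j\models\Sigma\}.$$
Monotonicity and invariance under equivalence are immediate. If $j>i$ and $\Sigma_j\models\Sigma_i$, then
$$K_jf_j(D)\ge K_iL_i\,\mathcal I_{\mathcal R}(\Sigma_j,D)\ge K_iL_i\,\mathcal I_{\mathcal R}(\Sigma_i,D)\ge K_if_i(D).$$
Hence, $\mathcal I(\Sigma_i,\cdot)$ is a minimum over indices $j\le i$. It is therefore tractable, and no operation lowers it by more than $K_iL_i$.

If $D\models\Sigma_i$, then the term $j=i$ is zero. Otherwise, $D$ also violates the set $\Sigma_j$ that attains the minimum. A descending operation for $f_j$ then lowers $\mathcal I(\Sigma_i,\cdot)$ by at least one. This gives progression, positivity, and continuity with $\delta=K_iL_i$. ∎

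## 4 Rational and Tractable Measures

### 4.1 A Characterization

In an editing system, every tractable stable estimator can be replaced by a descending one. This yields the following theorem, which needs no complexity assumption.

**Theorem 1.** *Let $\mathcal R$ be an editing system, and let $\mathbf C$ be realizable by $\mathcal R$. The following are equivalent.*

1. *There is a rational and tractable measure.*
2. *There is a tractable measure with positivity and bounded continuity.*
3. *Every $\Sigma$ has a tractable stable estimator.*

*If these hold and every $\Sigma$ is approximable, then the measure can be chosen so that the operations promised by progression and continuity are computable in polynomial time.*

The proof is in Appendix A. It lets the database carry its own repair plan, encoded as a value, and gives a bounded amount of credit for each stored copy of the plan. The resulting measure inspects the contents of values, which the framework of [17] permits. Its purpose is to determine what the four properties demand, and we do not propose it as a practical progress indicator.

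The theorem applies to constraints that are not anti-monotonic. A *full rule* is a constant-free Datalog rule with a nonempty body, read as a constraint. A set of full rules is *bounded* if there is $k$ such that, over every database, each derivable fact has a derivation tree with at most $k$ leaves. Nonrecursive sets are bounded. So is a set with one join dependency per relation, since one application of the join already satisfies it.

**Corollary 1.** *Rational and tractable measures exist in the following cases.*

1. *DCs together with a fixed bounded set of full rules, under $\mathcal R_{\mathsf{ID}}$ or $\mathcal R_{\mathsf{all}}$. The rules are taken together as one constraint.*
2. *One primary key per relation and foreign keys that reference these keys, possibly cyclically, under $\mathcal R_{\mathsf{ID}}$ or $\mathcal R_{\mathsf{all}}$.*

*Proof.* In each case we give a tractable function $g_0$ that vanishes on consistent databases, changes by $O(1)$ per operation, and satisfies $\mathcal I_{\mathcal R}=O(g_0)$. A multiple of $g_0$ is then a stable estimator.

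(1) Consider the finitely supported maps $z$ from facts to $[0,1]$ that satisfy two kinds of inequalities. Every ground rule has $1-z_{\text{head}}\le\sum_{f\in\text{body}}(1-z_f)$, and every ground violation $V$ of a DC has $\sum_{f\in V}(1-z_f)\ge1$. Let $g_0(D)$ be the minimum of
$$\sum_i(1-z_{D[i]})+\sum_{f\notin D}z_f,$$
where $D[i]$ is the fact with identifier $i$. The feasible set does not depend on $D$, and an operation changes the objective by at most two. Setting $z$ to zero outside the active domain preserves feasibility, so $g_0$ is the value of a polynomial-size linear program.

Let $s\ge1$ bound the number of atoms of a DC. Keep the facts of $D$ with $1-z_f<1/(2ks)$, and close them under the rules. Every resulting fact has $1-z_f<1/(2s)$, so no DC is violated. Every deleted tuple contributes at least $1/(2ks)$ to the objective, and every inserted fact contributes at least $1/2$.

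(2) Let $g_0(D)$ be the sum of two counts. The first is the number of tuples that must be deleted to leave only a most frequent fact in each group of an enforced key. The second is the number of key values that are referenced but absent from the referenced relation. An operation changes each count by $O(1)$.

To repair $D$, perform these deletions, which remove no key value. Then process each missing key value, with $V$ its set of components. For every relation and every key value over $V$ that is currently absent, insert one fact over $V$ with that key. This takes $O(1)$ insertions, and all references of the new facts are satisfied. ∎

### 4.2 Approximation Is Not Enough

We now show that stability cannot be dropped from Theorem 1.

**Theorem 2.** *Under Assumption A, there is a first-order sentence $\sigma$, using one relation symbol and equality, such that the following hold for every editing system $\mathcal R$.*

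1. *The set $\{\sigma\}$ is realizable by $\mathcal R$ and approximable.*
2. *No tractable measure for $\{\sigma\}$ satisfies positivity and bounded continuity. This holds even for measures computed by polynomial-size circuits.*

Some assumption is needed. If $\mathrm P=\mathrm{NP}$, then $\mathcal I_{\mathcal R}$ itself is tractable for every such approximable sentence.

The core of the proof does not involve databases. A *table of order $p$* is a sequence of $p$ *cells*, each a string of $p$ bits. For tables of the same order, $\operatorname{dist}(x,y)$ is the number of cells in which they differ. Let $S$ be a set that contains a table of every order, and let $d_S(x)$ be the distance from $x$ to $S$.

A *Lipschitz estimator* for $S$ is an integer-valued function $f$ that vanishes on $S$ and satisfies, for some integer $C$,
$$f(x)\ge d_S(x)\qquad\text{and}\qquad |f(x)-f(y)|\le C\cdot\operatorname{dist}(x,y).$$
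Every Lipschitz function within a constant factor of $d_S$ becomes such an estimator after scaling and rounding up.

**Theorem 3.** *Under Assumption A, there is a polynomial-time set $S$ of tables, containing a table of every order, with the following properties.*

1. *For every $\alpha>0$, a polynomial-time algorithm finds, given $x$, a table $y\in S$ with $\operatorname{dist}(x,y)\le(1+\alpha)\,d_S(x)$.*
2. *No Lipschitz estimator for $S$ has polynomial-size circuits.*

The first item cannot be strengthened to a running time polynomial in $1/\alpha$. Such a scheme would compute $d_S$ exactly, and $d_S$ is a Lipschitz estimator.

Theorem 3 is proved in Appendix B. The idea is as follows. Members of $S$ have *levels*, and a higher level requires fewer cells to be filled. Level $j$ needs $j$ valid *registers*. Each register stores a secret in a way that depends on a string $z$. If $z\in Y$, the register is fragile: a few changes can replace its secret. If $z\in N$, it is robust: its secret can be read even after many changes.

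A register is valid only if it holds a copy of the earlier registers and a proof that the previous one is robust. Thus, any table near a member of level $j$ reveals a member of level $j-2$. This gives the approximation algorithm.

For the lower bound, we alternate two moves. We replace a fragile register by a robust one, which an efficient function barely notices. We then write the proof of robustness into the next register, which a Lipschitz function barely notices. Along the sequence, the true distance falls by an arbitrarily large factor.

Appendix C derives Theorem 2 by encoding tables as databases. The difficulty there is that the approximation must work on every database, including those with a damaged encoding or many duplicates.

## 5 Concluding Remarks

For unit-cost editing systems, the four properties of [17] amount to one computational requirement, a stable estimate of the repair cost. Under Assumption A, approximation algorithms do not supply such an estimate. A relaxation like the linear program of [17] therefore provides something that cannot be recovered from its approximation ratio alone.

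Several questions remain. Our theorems do not cover deletions alone or arbitrary costs. The sentence of Theorem 2 is built for the purpose, and we do not know whether the separation occurs within FDs and inclusion dependencies. Finally, the construction behind Theorem 1 suggests adding a fifth property, invariance under renaming of values. We do not know whether the characterization survives this addition.

## A Proof of Theorem 1

Item 1 implies Item 2, which implies Item 3 by Proposition 1. By Proposition 2, it remains to turn a tractable stable estimator into a descending one. We fix $\Sigma$ and omit it from the notation.

A *target* for $D$ is a consistent database $E$. Under $\mathcal R_{\mathsf U}$, it must also have the same identifiers as $D$, with the same relation symbol at each. Operations do not change the set of targets. Let $\langle E\rangle$ be a standard string encoding of $E$. It is longer than every value of $E$, so it does not occur in $E$.

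**Lemma 1.** *There are nonnegative integer functions $n_E(D)$ and $\pi_E(D)$, computable in polynomial time from $D$ and a target $E$, with the following properties.*

- *(a) $n_E(D)=0$ unless $\langle E\rangle$ occurs in $D$. An operation changes $n_E$ by at most 1 and $\pi_E$ by at most 9.*
- *(b) $\mathcal I_{\mathcal R}(D)\le\pi_E(D)$. If $k$ operations turn $D$ into $E$, then $\pi_E(D)\le6k$.*
- *(c) If $\pi_E(D)>0$, then we can find in polynomial time an operation $o$ that lowers $\pi_E$ by one, such that either (c1) $o$ raises $n_E$ by one and can be undone by one operation, or (c2) $\mathcal I_{\mathcal R}(o(D))\le2n_E(o(D))$.*

*Proof.* Under $\mathcal R_{\mathsf U}$, let $n=n_E(D)$ count the cells that hold $\langle E\rangle$. Let $w$ count the other cells in which $D$ differs from $E$, and set $\pi_E=2w+n$. Properties (a) and (b) are immediate. If $w>0$, write $\langle E\rangle$ into one of the $w$ cells, which gives (c1). Otherwise, replace one occurrence of $\langle E\rangle$ by the value that $E$ has there, which gives (c2).

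In the other two systems, call a tuple *marked* if its first value is $\langle E\rangle$. Let $n=n_E(D)$ count the marked tuples. Let $w$ be the size of the symmetric difference between the multiset of unmarked facts of $D$ and the multiset of facts of $E$. Set
$$\pi_E=w+n+2\max(w-n,0).$$
An operation changes $n$ by at most one and $w$ by at most two, which proves (a). The multisets of facts of $D$ and $E$ differ by exactly $w+n$. Hence, $\mathcal I_{\mathcal R}(D)\le w+n$, and $w+n\le2k$ if $k$ operations turn $D$ into $E$. This proves (b).

If $n<w$, insert a marked tuple, which gives (c1). If $n\ge w>0$, delete a surplus unmarked tuple or insert a missing fact. If $n>w=0$, delete a marked tuple. In the last two cases, $w\le n$ still holds afterwards, which gives (c2). ∎

Let $g$ be a tractable stable estimator, scaled so that $g\ge6\,\mathcal I_{\mathcal R}$, and let $L$ be its constant. Put $K=2L+1$ and define
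$$h_E(D)=\max\{g(D)-K\,n_E(D),\ \pi_E(D)\},\qquad f(D)=\min_{E\text{ a target}}h_E(D).$$

*Tractability.* By (b), a nearest target has $h_E(D)\le g(D)$. By (a), we have $h_E(D)\ge g(D)$ unless $\langle E\rangle$ occurs in $D$. So the minimum is attained, and $f(D)$ is the least among $g(D)$ and the values $h_E(D)$ of the targets encoded in $D$. This is computable in polynomial time. It also follows that $0\le f\le g$, so $f$ vanishes on consistent databases.

*Stability.* No operation lowers any $h_E$ by more than $\max(L+K,9)$. The same therefore holds for $f$.

*Descent.* Let $D$ be inconsistent, and let $E$ attain the minimum. By (b), $\pi_E(D)>0$. Take the operation $o$ of (c), which lowers the second term of $h_E$ by one.

In case (c1), we have $g(o(D))\le g(D)+L$, so the first term falls by at least $K-L\ge1$. In case (c2),
$$g(o(D))\le L\,\mathcal I_{\mathcal R}(o(D))\le2L\,n_E(o(D)),$$
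so the first term is nonpositive after the operation. In both cases, $f(o(D))\le h_E(o(D))\le f(D)-1$.

Finally, suppose that $\Sigma$ is approximable with ratio $c$, and scale $g$ so that $g\ge6c\,\mathcal I_{\mathcal R}$. The target returned by the approximation algorithm has $h_E(D)\le g(D)$. A minimizing target can thus be found among this target and those encoded in $D$, and Lemma 1(c) supplies the operation. For the measure of Proposition 2, apply this to the minimizing index. ∎

## B Proof of Theorem 3

The proof uses XOR secret sharing [1], the minimax argument for hard distributions [11], and a hybrid argument [9]. The use of two indistinguishable modes is in the spirit of [19].

### B.1 The Construction

Fix $Y$ and $N$ as in Assumption A. Fix a verifier for $N$ whose witnesses on inputs of length $n$ have polynomial length $w=w(n)\ge1$. The word *witness* always refers to this verifier.

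Let $\tau(H)$ be the minimum size of a hitting set of a hypergraph $H$. We use the gap hardness of set cover [20] (see also [6]), in the following dual form. For every NP set $Y$, there are $\gamma>0$ and a polynomial-time map from strings $z$ to hypergraphs $H$ and integers $t_z\ge1$, such that $\tau(H)\le t_z$ if $z\in Y$, and $\tau(H)>\gamma\log|z|\cdot t_z$ otherwise. Each hypergraph has at least one edge, and all edges are nonempty.

Choose a polynomial $t(|z|)\ge t_z$, and take $\lfloor t(|z|)/t_z\rfloor$ disjoint copies of $H$. Pad the result with isolated vertices and repeated edges. For $|z|=n$, we obtain a hypergraph $H_z$ with exactly $v(n)$ vertices and $e(n)$ edges, for polynomials $v$ and $e$, such that
$$z\in Y\ \Rightarrow\ \tau(H_z)\le t(n),\qquad z\notin Y\ \Rightarrow\ \tau(H_z)>G(n)\,t(n).\tag{1}$$
Here $G(n)=\Theta(\log n)$ is an easily computed integer function.

**Parameters.** For $n\ge1$ and $\kappa\ge2$, let
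$$J=\kappa^2,\qquad \ell_j=t(n)\,\kappa^j(\kappa+1)^{J-j}\quad(0\le j\le J),\qquad\rho=\ell_0 .$$
Thus, $\ell_{j-1}=(1+1/\kappa)\,\ell_j$ and $\rho/\ell_J\ge2^\kappa$.

Let $q(n)$ be a strictly increasing integer polynomial that bounds $2$, $n$, $t$, $w$ and $1+ve$. Put
$$p(n,\kappa)=2^\kappa\big(2(\kappa q(n))^{3J}+1\big).$$
This map is injective, can be inverted in time polynomial in $p$, and is polynomial in $n$ for each fixed $\kappa$.

Let $n_\kappa$ be the least $n$ such that $G(n)\ge(\kappa+1)^J$ and no circuit of size at most $p(n,\kappa)^\kappa$ separates $Y$ from $N$ at length $n$. It exists by Assumption A. Fix an exhaustive procedure that, given $\kappa$, outputs $n_\kappa$ in unary.

Call $(n,\kappa)$ *active* if $G(n)\ge(\kappa+1)^J$ and this procedure takes at least $n$ steps on input $\kappa$. Activity can be tested in time polynomial in $p(n,\kappa)$. The pair $(n_\kappa,\kappa)$ is active, and each $\kappa$ occurs in only finitely many active pairs. For an active pair, (1) gives $\tau(H_z)>\rho$ for all $z\in N$ of length $n$.

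**Layout.** If an order is not $p(n,\kappa)$ for an active pair, then $S$ contains all tables of that order. Otherwise, a table has three parts.

- The *header* has $2\kappa\rho$ cells. Each holds a sequence $(z_0,\dots,z_J)$ of $n$-bit strings.
- *Registers* $1,\dots,J$ have $v$ cells each. Let $c_j$ be the concatenated contents of registers $1,\dots,j$, with $c_0$ empty. Cell $u$ of register $j$ holds a *share* $s_{u,i}$ of $|c_{j-1}|+w$ bits for each $i\in\{1,\dots,e\}$.
- The *toll* has $\rho$ cells. Each is blank or holds a string of length at most $|c_J|$. A blank differs from the empty string.

By induction, $|c_j|+w=w(1+ve)^j$. Hence, everything fits into $p(n,\kappa)$ cells of $p(n,\kappa)$ bits. Unused cells and bits are ignored.

Given $(z_0,\dots,z_J)$, the $i$th edge of $H_{z_j}$ *reads* from register $j$ the XOR of the shares $s_{u,i}$ over its vertices $u$. Register $j$ is *valid* if every edge reads $c_{j-1}$ followed by a witness for $z_{j-1}$.

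A table *has level $j$* if all of the following hold:

- its header cells agree;
- registers $1,\dots,j$ are valid;
- each of the first $\ell_j$ toll cells holds $c_j$.

The set $S$ contains the tables that have some level in $\{0,\dots,J\}$. It is decidable in polynomial time and contains a table of every order.

### B.2 The Approximation Scheme

**Lemma 2.** *There is one polynomial-time algorithm that, given a table $x$ of order $p(n,\kappa)$ for an active pair, finds a member of $S$ within distance $(1+1/\kappa)^2d_S(x)$.*

*Proof.* Let $\bar z=(z_0,\dots,z_J)$ be a most frequent content of the header cells of $x$. Collect the following *candidates* $(j,c)$:

- $(0,c)$, where $c$ is empty;
- $(j,c)$ for every string $c$ of length $|c_j|$ in a toll cell of $x$;
- $(j-1,c)$ for every register $j$ and every edge of $H_{z_j}$, where $c$ is the first $|c_{j-1}|$ bits that the edge reads in $x$.

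For each candidate $(j,c)$, modify $x$ by writing $\bar z$ into all header cells, $c$ into registers $1,\dots,j$, and $c$ into each of the first $\ell_j$ toll cells. Return the nearest result that lies in $S$. The empty candidate always gives a member of $S$.

Let $y\in S$ be nearest to $x$, at distance $k$, and let $j$ be a level of $y$. Let $k_H$, $k_R$ and $k_T$ count the header, register and toll cells whose contents differ in $x$ and $y$. Their sum is at most $k$. Writing $\bar z$ costs at most $k_H$. Take the first of the following cases that applies.

*Case 1: the header of $y$ is not $\bar z$.* Its content then occurs in at most half of the header cells of $x$, so $k\ge\kappa\rho$. The empty candidate costs at most $k+\rho\le(1+1/\kappa)k$.

*Case 2: $k_R\ge\rho$.* The empty candidate costs at most $k_H+\rho\le k$.

*Case 3: $k_T<\ell_j$.* Some toll cell of $x$ holds $c_j(y)$. The candidate $(j,c_j(y))$ gives a member of $S$ and changes only cells in which $x$ differs from $y$.

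*Case 4: none of the above.* Let $i=\max(j-2,0)$. We claim that $(i,c_i(y))$ is a candidate. This is clear if $i=0$, so let $j\ge3$.

Register $j$ is valid in $y$, so $z_{j-1}\in N$. Hence, $\tau(H_{z_{j-1}})>\rho>k_R$, and some edge of $H_{z_{j-1}}$ avoids all cells of register $j-1$ in which $x$ and $y$ differ. This edge reads the same string in both tables. Since register $j-1$ is valid in $y$, that string begins with $c_{j-2}(y)$. This proves the claim.

The candidate gives a table of level $i$. Since $k_T\ge\ell_j$, its cost is at most
$$k_H+k_R+\ell_i\le k_H+k_R+(1+1/\kappa)^2k_T\le(1+1/\kappa)^2k.\qquad∎$$

For fixed $\alpha$, only finitely many active pairs have $(1+1/\kappa)^2>1+\alpha$. We solve the tables of these orders by exhaustive search. This proves the first item of Theorem 3.

### B.3 The Lower Bound

**Lemma 3.** *For all $n,s\ge1$ and $0<\eta<1$, at least one of the following holds.*

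1. *A circuit of size $O(ns/\eta^2)$ separates $Y$ from $N$ at length $n$.*
2. *There are distributions $\mu$ on $Y\cap\{0,1\}^n$ and $\nu$ on $N\cap\{0,1\}^n$ such that every Boolean circuit $B$ of size at most $s$ has $\mathbb E_\mu B-\mathbb E_\nu B\le\eta$.*

*Proof.* If either set is empty at length $n$, a constant circuit separates them. Otherwise, consider the game in which one player picks $B$, the other picks $y\in Y$ and $z\in N$ of length $n$, and the payoff is $B(y)-B(z)$.

If Item 2 fails, the minimax theorem gives a distribution on circuits that accepts every such $y$ with probability more than $\eta$ above that of every such $z$. By Hoeffding's inequality and a union bound, some list of $O(n/\eta^2)$ circuits approximates these probabilities within $\eta/3$ on all $2^n$ inputs. A threshold on their outputs separates the two sets. ∎

Suppose that $f$ is a Lipschitz estimator for $S$, with constant $C$ and polynomial-size circuits. Note that $f\le C\,d_S$. Take $\kappa$ sufficiently large, with $2^\kappa>3C$. Let $n=n_\kappa$, $p=p(n,\kappa)$, $t=t(n)$ and $\eta=t/\rho$.

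The circuits that we build below have size at most $p^a$, where $a$ depends on $f$ but not on $\kappa$. We have $n\le p$ and $1/\eta\le p$. So, for $s=p^a$, Item 1 of Lemma 3 would give a separator of size $O(p^{a+3})$. For large $\kappa$, this contradicts the definition of $n_\kappa$. Let $\mu$ and $\nu$ be as in Item 2, and fix a witness for each string in the support of $\nu$.

**Sharings.** A *random sharing* of a message $M$ under $z$ fills a register as follows. Independently for each edge of $H_z$, the shares of its vertices for that edge are uniform subject to having XOR equal to $M$. All other shares are zero.

Let $T$ be a hitting set of $H_z$. For each edge, choose one of its vertices in $T$, and XOR $M$ into the share of that vertex for that edge. This maps a random sharing of zero to a random sharing of $M$, and it changes only cells in $T$.

**Hybrids.** For $0\le j\le J$, define a random table $P_j$ as follows.

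- Draw $z_0,\dots,z_{j-1}$ from $\nu$ and $z_j,\dots,z_J$ from $\mu$, independently. Write this sequence into every header cell.
- For $i=1,\dots,j$ in order, fill register $i$ with a random sharing under $z_i$. The message is $c_{i-1}$ followed by the witness for $z_{i-1}$.
- Fill each register $i>j$ with a random sharing of zero under $z_i$.
- Leave the toll blank, and set all unused bits to zero.

For $j<J$, define $Q_j$ like $P_j$, except that $z_j$ is drawn from $\nu$. Filling the toll with the empty string turns any of these tables into a member of $S$. Hence, $0\le f\le C\rho$ on all of them.

*The endpoints.* In $P_0$ we have $z_0\in Y$, so $z_0$ has no witness. A member of $S$ with the same header therefore has level 0 and differs from $P_0$ in all $\rho$ toll cells. A member with another header differs in all header cells. In $P_J$, all registers are valid, so filling $\ell_J$ toll cells gives a member of $S$. Thus,
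$$f(P_0)\ge\rho\qquad\text{and}\qquad f(P_J)\le C\ell_J.\tag{2}$$

*From $P_j$ to $Q_j$.* Neither table uses a witness for $z_j$. Fix the other strings, their required witnesses, and the random bits of the sharings. The table is then a function of $z_j$ that is computable in time polynomial in $p$, with an exponent independent of $\kappa$.

So, for each $\theta\in\{1,\dots,C\rho\}$, the test $f\ge\theta$ is a circuit of size at most $p^a$ in $z_j$. Apply Lemma 3 to each test, sum over $\theta$, and average over the fixed choices. We get
$$\mathbb Ef(P_j)-\mathbb Ef(Q_j)\le C\rho\eta=Ct.\tag{3}$$

*From $Q_j$ to $P_{j+1}$.* These tables are generated in the same way, except for the message of register $j+1$. The later registers do not depend on that register. In both tables $z_{j+1}\in Y$, so $H_{z_{j+1}}$ has a hitting set of size at most $t$. The map on sharings described above couples the two tables within distance $t$. Hence,
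$$\mathbb Ef(Q_j)-\mathbb Ef(P_{j+1})\le Ct.\tag{4}$$

Sum (3) and (4) over $j$. By (2) and the inequality $Jt\le\kappa^Jt=\ell_J$,
$$\rho\le C\ell_J+2CJt\le3C\ell_J.$$
This contradicts $\rho/\ell_J\ge2^\kappa>3C$, and Theorem 3 follows. ∎

## C Proof of Theorem 2

Let $S$ be the set of Theorem 3. We encode tables as relations, show how to decode a damaged encoding, and then deal with duplicates.

### C.1 Encoding Tables

Fix a binary code that maps $p$ bits to $\lambda p$ bits and corrects any $\beta p$ errors, with polynomial-time encoding and decoding. Here $\lambda\in\mathbb N$ and $\beta>0$ are constants [12]. Encoding each cell turns a table of order $p$ into a word of length $\lambda p^2$.

We use a deterministic one-tape machine with a read-only input track and the following properties.

- On every input of length $n$, it halts after exactly $h(n)-1$ steps. The function $h$ is strictly increasing and polynomially bounded, and $h(n)>n$.
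- It passes through an *alarm* state if and only if its input does not encode a member of $S$.
- The $h(n)\times h(n)$ computation tableaux of two inputs of length $n$ differ in at most $h(n)$ entries outside the input track.

To obtain this machine, run a decision procedure in full sweeps, so that its head movements and duration depend only on $n$. Pass through the alarm state if needed, and erase the work track. Then perform polynomially many idle sweeps that ignore the input bits, for longer than the square of the time used so far. Only the initial phase can contribute differences outside the input track.

For tables of order $p$, write $h=h(\lambda p^2)$, $m=h^2$ and $W=hp$. Different orders have different values of $m$. Every input bit occurs in all $h$ rows of the tableau. Therefore,
$$\text{the tableaux of $x$ and $y$ differ in at most }(\lambda+1)W\operatorname{dist}(x,y)\text{ entries.}\tag{5}$$

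Extend the tableau symbols by flags for the first column and the main diagonal. List the entries row by row. For any table $x$ and any sequence $a=(a_1,\dots,a_m)$ of distinct values, let $F(a,x)$ contain the following tuples, all of one fixed arity $r$. Indices are taken modulo $m$.

- For $i<j$, the *order tuple* $(a_i,a_j,a_i,\dots,a_i)$.
- For each $i$, the *entry tuple* $(a_i,a_i,a_{i+h},u_1,\dots,u_{r-3})$. The values $u_s\in\{a_i,a_{i+1}\}$ spell the $i$th tableau symbol in binary.

Note that $|F(a,x)|=m(m+1)/2$. Call a relation *good* if it is empty or equals some $F(a,x)$ with $x\in S$.

Goodness is first-order definable by the standard tableau method [7]. For a nonempty relation, the sentence states the following.

1. The first two columns form a reflexive linear order on all values of the relation. There is one tuple per pair, and the tuples have the shapes above.
2. The map given by the third column of the entry tuples commutes with the cyclic successor and is not the identity. Hence, it is a shift by some $h$ with $0<h<m$.
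3. The first-column flag is invariant under this shift, and among $a_1,\dots,a_h$ only $a_1$ has it. This forces $h$ to divide $m$, so the entries form a grid.
4. The diagonal flag holds at the first entry, and elsewhere exactly at the lower-right neighbors of flagged entries. It holds at the last entry. Hence, the grid is square.
5. The first row is an initial configuration, and consecutive rows obey the transition function. The machine halts exactly in the last row, and the alarm state never occurs.

### C.2 Decoding

The next lemma recovers the order from degrees, as in [4]. It bounds inversions by displacements, as in [5].

**Lemma 4.** *There is an integer $c_0\ge1$ with the following property. Given a multiset $\Lambda$ of $r$-tuples and an order $p$, we can compute, in time polynomial in $p$ and the size of $\Lambda$, a sequence $b$ of $m$ distinct values and a table $\hat x$ such that the following holds. For every $a$ and every table $x$ of order $p$, with $k=\|\Lambda-F(a,x)\|$,*
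$$\|\Lambda-F(b,x)\|\le c_0k\qquad\text{and}\qquad W\operatorname{dist}(\hat x,x)\le c_0k.$$

*Proof.* Let $\deg_\Lambda(u)\in\mathbb N^2$ count the occurrences of the value $u$ in the first and second columns of $\Lambda$. In $F(a,x)$, these degrees are $\deg_a(a_i)=(m+1-i,\,i)$, and they are $(0,0)$ outside $a$.

Choose $b$ to minimize $\sum_u\|\deg_\Lambda(u)-\deg_b(u)\|_1$. It suffices to consider the values of $\Lambda$ and $m$ fresh values, so this is a minimum-cost bipartite matching problem. The sequence $a$ has cost at most $2k$. Hence, the numbers $\epsilon(u)=\|\deg_a(u)-\deg_b(u)\|_1$ sum to at most $4k$.

A value that lies in exactly one of $a$ and $b$ has $\epsilon(u)=m+1$. A value $u=a_i=b_j$ has $\epsilon(u)=2|i-j|$. We now count the tuples in the symmetric difference of $F(a,x)$ and $F(b,x)$.

- At most $4k$ indices have $a_i\ne b_i$. Each affects at most three entry tuples of each relation, for a total of at most $24k$.
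- A value in only one sequence occurs in $m-1$ order tuples. These total at most $4k$.
- Suppose that $u=a_i$ and $u'=a_{i'}$ occur in $b$ in the opposite order. Then $|i-i'|\le\max(\epsilon(u),\epsilon(u'))$. Charge the pair to a value with the larger $\epsilon$. Each $u$ is charged at most $2\epsilon(u)$ times, and each pair accounts for two tuples. These total at most $16k$.

By the triangle inequality, $\|\Lambda-F(b,x)\|\le45k$.

For each $i$, read any symbol whose $i$th entry tuple over $b$ occurs in $\Lambda$, or a default symbol if there is none. If this is not the $i$th symbol of the tableau of $x$, then $\Lambda$ and $F(b,x)$ differ on a tuple that starts with $(b_i,b_i)$. So at most $45k$ symbols are wrong.

Take a majority of the input bits in each column, and decode each block of $\lambda p$ columns to obtain $\hat x$. Ties and decoding failures are resolved arbitrarily. A wrong cell requires more than $\beta p$ wrong columns, each with at least $h/2$ wrong symbols. Thus, $W\operatorname{dist}(\hat x,x)\le90k/\beta$. ∎

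### C.3 The Constraint

A first-order sentence cannot see duplicates, and a fact with many copies is expensive to remove. We therefore allow a fact to be cancelled.

Let $R$ have arity $r+2$. A fact $R(u,u,\bar t)$ is a *record* of the $r$-tuple $\bar t$. A fact $R(u,u',\bar t)$ with $u'\ne u$ is a *cancellation* of that record. A record is *live* in $D$ if it is present and none of its cancellations is present. Let $\Lambda(D)$ be the multiset that contains $\bar t$ once for each $u$ such that $R(u,u,\bar t)$ is live.

The sentence $\sigma$ states that $\Lambda(D)$ has no repetitions and is good. This is first-order expressible.

Call a good relation $F$ *admissible* for $D$ if $\mathcal R$ has insertions or $|F|\le|D|$. Let $k(D)$ be the minimum of $\|\Lambda(D)-F\|$ over the admissible $F$.

**Lemma 5.** *We have $k(D)\le2\,\mathcal I_{\mathcal R}(\{\sigma\},D)$. Moreover, given an admissible $F$, we can compute in polynomial time a sequence of at most $(r+2)\|\Lambda(D)-F\|$ operations after which $\Lambda$ equals $F$.*

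*Proof.* An operation removes at most one fact and adds at most one, and each fact affects the liveness of only one record. So an operation changes $\Lambda$ by at most two. Updates preserve $|D|$, and always $|\Lambda(D)|\le|D|$. This proves the first claim.

For the second, begin by cancelling the surplus live records. Each takes one operation: insert a cancellation, or change the second attribute of one copy of the record. Then add a record with a fresh $u$ for each missing $\bar t$. With insertions, each takes one operation.

Under $\mathcal R_{\mathsf U}$, as long as a tuple is missing we have $|\Lambda|<|F|\le|D|$. So there is a duplicate, a record that is not live, or a cancellation of an absent record. Removing such a tuple does not affect $\Lambda$. Overwrite it with the required record, using at most $r+2$ updates. ∎

The empty relation is always admissible, so $\{\sigma\}$ is realizable.

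**Approximability.** Let $\Lambda=\Lambda(D)$. Consider every order $p$ for which $m(m+1)/2\le2|D|$, or $m(m+1)/2\le|D|$ under $\mathcal R_{\mathsf U}$. For each such order, compute $b$ and $\hat x$ by Lemma 4. By Theorem 3, find $x'\in S$ with $\operatorname{dist}(\hat x,x')\le2d_S(\hat x)$. Among the empty relation and the relations $F(b,x')$, choose one nearest to $\Lambda$, and apply Lemma 5.

Let $F^*$ attain $k=k(D)$. If $F^*$ is empty, it is among the choices. Otherwise, $F^*=F(a,x)$ with $x\in S$. Comparing with the empty relation gives $k\le|\Lambda|$, so $|F^*|\le2|D|$, and the order of $x$ is considered. For this order, $\operatorname{dist}(x,x')\le3\operatorname{dist}(\hat x,x)$. By (5) and Lemma 4,
$$\|\Lambda-F(b,x')\|\le c_0k+2(\lambda+1)W\operatorname{dist}(x,x')\le(6\lambda+7)\,c_0k.$$
By Lemma 5, the computed repair is within a constant factor of the optimum.

**No tractable measure.** Suppose that a measure with positivity and bounded continuity has polynomial-size circuits. By Proposition 1, so does some stable estimator $g$ for $\{\sigma\}$. Let $L$ be its constant.

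For a table $x$, let $a=(1,\dots,m)$, and let $D_x$ consist of the records $R(0,0,\bar t)$ with $\bar t\in F(a,x)$. Give them the identifiers $1,\dots,m(m+1)/2$, sorted by the first two values of $\bar t$. Define
$$f(x)=\left\lceil\frac{2c_0\,g(D_x)}{W}\right\rceil .$$
This function has polynomial-size circuits. It vanishes on $S$, since $x\in S$ implies $D_x\models\sigma$.

By (5), the databases $D_x$ and $D_y$ differ at no more than $(\lambda+1)W\operatorname{dist}(x,y)$ identifiers. Each such tuple can be replaced by at most $r+2$ updates. It can also be replaced by a deletion followed by an insertion, which reuses the identifier. Hence,
$$|f(x)-f(y)|\le2c_0L(r+2)(\lambda+1)\operatorname{dist}(x,y).$$

It remains to show that $f\ge d_S$. Let $F^*$ attain $k=k(D_x)$. We claim that $W\,d_S(x)\le c_0k$.

If $F^*$ is empty or encodes a table of another order, then its size differs from $|F(a,x)|$ by at least $m$. In this case, $k\ge m\ge hp^2\ge W\,d_S(x)$.

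Otherwise, $F^*=F(a^*,x^*)$ with $x^*\in S$ of order $p$. Apply Lemma 4 to $\Lambda=F(a,x)$. Its guarantee for $(a,x)$ gives $\hat x=x$. Its guarantee for $(a^*,x^*)$ then gives $W\operatorname{dist}(x,x^*)\le c_0k$. This proves the claim.

By Lemma 5, $k\le2g(D_x)$, and so $d_S(x)\le f(x)$. Thus, $f$ is a Lipschitz estimator for $S$ with polynomial-size circuits, contrary to Theorem 3. ∎
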